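\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\OO{\mathrm{O}}
\def\oo{\mathrm{o}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Analysis of Knapsack Storage\\ in Heterogeneous Cache Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reddy, Moharir and Karamchandani stated five bounds on the server transmission rate of the Knapsack Storage + Match Least Popular policy. Their system has $m$ caches, Zipf popularity with parameter $\beta>1$, and equal capacities among the largest $\Omega(m^{2-\beta+\delta})$ caches. We give a short analysis of this system, based on one averaging inequality and one binomial random variable per file. After two small repairs to the policy, neither of which can be omitted, it proves three of the five bounds in their full range. The other two bounds concern a cumulative memory at least as large as the catalog, and we show that they are false as stated: for some parameters, no uncoded policy attains them. The same analysis proves them under additional conditions.
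\end{abstract}

\section{Introduction}\label{sec:intro}

A content delivery network places caches near its users to relieve the link to a central server. A cache is limited both in what it can store and in how many users it can serve at once. A request may therefore go to the server even though its file is cached, because every cache holding the file is busy. When most of the memory sits in a few caches, one expects this to happen more often.

Reddy, Moharir and Karamchandani \cite{het} studied this effect. Their main positive result, \cite[Theorem~4]{het}, concerns Zipf popularity with parameter $\beta>1$. It bounds the rate of the Knapsack Storage + Match Least Popular (KS+MLP) policy in five memory regimes, when the largest $\Omega(m^{2-\beta+\delta})$ of the $m$ caches have equal capacity. It is the basis of their conclusion that skewed popularity tolerates uneven storage. We give a simpler proof of this theorem, with one qualification: \emph{the theorem is not true as printed}. We identify what fails, and give a counterexample for each departure from the printed statement.

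The idea is as follows. A file stored on $w$ caches can be blocked only by less popular files on those caches. If the file and these competitors receive at most $w$ requests in total, it is served locally. This total is binomial, and its mean is easy to bound because round-robin placement spreads a sorted list evenly. One tail bound then covers popular and unpopular files alike.

The KS+MLP policy is due to Moharir and Karamchandani \cite{mk}, and variants are analyzed in \cite{pool,partial}. Replication and matching with a unicast server were studied earlier in \cite{llm}. The proof in \cite{het}, which builds on \cite{mk,pool}, starts with a concentration lemma for the request counts. It then divides the caches into two types and treats four ranges of files separately, aiming to serve all stored files simultaneously with high probability. We need none of these steps. We do keep two ideas from \cite{het,mk,pool}: bounding the demand that unpopular files bring to a cache, and comparing the knapsack solution with an interval of files. Our averaging step is a standard device in scheduling, used for instance in \cite{st}. The results of \cite{het} for $\beta<1$ are not considered here.

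\subsection{Contributions}
Under the above hypotheses on popularity and storage, with $n$ files and cumulative memory $M$, we show the following.
\begin{enumerate}
\item With two small repairs, KS+MLP has expected rate $\OO(1+mM^{1-\beta})$, and $\OO(1)$ once $M/n$ exceeds a constant depending on $\delta$ (Theorem~\ref{thm:main}). This gives three of the five bounds in full. Apart from one borderline value of $M/n$, it gives the other two whenever they hold for this policy. The whole proof is in Section~\ref{sec:mainproof}.
\item For some parameters, the bounds stated for $M=n$ and $M\ge(1+\epsilon)n$ fail for every uncoded policy, even with equal caches (Corollary~\ref{cor:false}).
\item For $\beta<2$, keeping fewer copies of unpopular files recovers these two bounds under explicit additional conditions (Theorem~\ref{thm:near}).
\end{enumerate}

\section{Setting}\label{sec:setting}

We use the model of \cite{het}. A central server holds $n$ files of unit size and is assisted by $m$ caches. Asymptotic statements refer to $m\to\infty$, and implied constants may depend on the fixed parameters.

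\subsection{Storage Model}
Cache $c$ has $k_c$ slots of unit size, where $k_1\ge\dots\ge k_m\ge1$ are integers. We write $M=\sum_c k_c$. The caches are filled before the requests are known.

\subsection{Request Model}
A batch consists of $\widetilde m=\rho m$ independent requests, with $0<\rho<1$. Each is for File $i$ with probability $p_i=p_1i^{-\beta}$. We call $\lambda_i=\widetilde m p_i$ the \emph{demand} of File $i$, and write $v_i=1-(1-p_i)^{\widetilde m}$ for the probability that it is requested. For $\beta>1$,
\begin{equation}\label{eq:zipf}
\lambda_i=\Theta(mi^{-\beta}),\qquad \sum_{j\ge i}\lambda_j=\OO(i\lambda_i).
\end{equation}
Also, $v_i$ is at most $\min\{1,\lambda_i\}$ and is of that order.

\subsection{Service Model}
A cache serves at most one request of a batch. The server sends whatever the caches do not supply, and one transmission reaches all users who need it. An \emph{uncoded} policy may split files, but stores and sends their bits without coding. Our upper bounds use whole files only. Our lower bounds allow splitting.

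\subsection{Goal}
The rate $R$ is the amount of data sent by the server for one batch. We want $\EE[R]$ to be small.

\section{Main Results and Discussion}\label{sec:results}

All our results use the following hypotheses, which are those of \cite[Theorem~4]{het}. The proofs are in Section~\ref{sec:proofs}.

\begin{assumption}\label{ass}
The parameters $\beta>1$, $\gamma\ge1$, $\mu\ge1$ and $\delta>0$ are fixed, and
\begin{itemize}
\item[--] $n=\Theta(m^\gamma)$ and $M=\Theta(m^\mu)$;
\item[--] $k_1=\dots=k_L$, where $L=\Omega(m^{2-\beta+\delta})$.
\end{itemize}
\end{assumption}

Lowering $\delta$ preserves the assumption, so we take $\delta<\beta-1$. We also write
\[
D=n\lambda_n=\Theta\big(m^{1-\gamma(\beta-1)}\big).
\]
This is the order of the total demand of the less popular half of the catalog.

\subsection{The KS+MLP Policy}
Let $n_1=(\lambda_1/\log^2m)^{1/\beta}$, $n_2=m^{(1+\delta)/\beta}$ and $d=\lceil1+1/\delta\rceil$. File $i$ has weight
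\begin{equation}\label{eq:weights}
w_i=\begin{cases}
m, & i=1,\\
\lceil(1+p_1/2)\lambda_i\rceil, & 1<i\le n_1,\\
\lceil a\log^2m\rceil, & n_1<i\le n_2,\\
d, & n_2<i\le n,
\end{cases}
\end{equation}
where the coefficient $a$ is specified below.

\subsubsection{Placement Phase}
Maximize $\sum_i x_iv_i$ subject to $\sum_i x_iw_i\le M$ and $0\le x_i\le1$. Take the usual greedy optimum, which has at most one fractional coordinate, and select the files with $x_i=1$. List $w_i$ copies of each selected file, in increasing order of $i$. Deal out the list in \emph{round robin}: pass $\ell$ gives one copy to each cache with $k_c\ge\ell$, in increasing order of $c$.

\subsubsection{Delivery Phase}
MLP treats the files in the order $n,n-1,\dots,1$. If enough idle caches store the current file, all its requests are matched to such caches. Otherwise the server sends the file. Our bounds hold however the idle caches are chosen.

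We make two repairs to the definition in \cite{het}.
\begin{itemize}
\item[--] \emph{Repair 1:} File 1 is left out of the list if $k_m=1$.
\item[--] \emph{Repair 2:} $a$ must have a finite limit larger than $1$.
\end{itemize}
In \cite{het}, $a=4p_1\to4/\zeta(\beta)$. Thus the original policy is covered without change when $k_m\ge2$ and $\zeta(\beta)<4$.

\subsection{Rate of the KS+MLP Policy}
For $\gamma\le1/(\beta-1)$, the bounds on $\EE[R]$ stated in \cite[Theorem~4]{het} are
\begin{itemize}
\item[--] (B1) $\OO(m^{1-\mu(\beta-1)})$ if $M\le(1-\epsilon)n$;
\item[--] (B2) $\OO(m^{(2-\mu\beta)/\beta})$ if $M=n$;
\item[--] (B3) $\OO(1)$ if $M\ge(1+\epsilon)n$.
\end{itemize}
For $\gamma>1/(\beta-1)$, they are
\begin{itemize}
\item[--] (B4) $\OO(m^{1-\mu(\beta-1)})$ if $M=\oo(m^{1/(\beta-1)})$;
\item[--] (B5) $\OO(1)$ if $M=\Omega(m^{1/(\beta-1)})$.
\end{itemize}
Here and below, $\epsilon\in(0,1)$ is an arbitrary constant.

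\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the KS+MLP policy with Repairs 1 and 2 satisfies
\begin{enumerate}
\item[(a)] $\EE[R]=\OO(1+mM^{1-\beta})$ for every $M$;
\item[(b)] $\EE[R]=\OO(1)$ if $M\ge(d+\epsilon)n$.
\end{enumerate}
\end{theorem}

The quantity $mM^{1-\beta}=\Theta(m^{1-\mu(\beta-1)})$ is $\Omega(1)$ in the regimes of (B1) and (B4), and $\OO(1)$ in that of (B5). So part (a) gives these three bounds. It also gives (B2) for $\beta=2$ and (B3) for $\gamma=1/(\beta-1)$. Part (b) gives (B3) for $M\ge(d+\epsilon)n$.

\begin{remark}
Apart from the borderline $M/n\to d$, nothing more of (B2) and (B3) holds for the weights \eqref{eq:weights}. For large $m$ all weights are at least $d$. If $M\le(d-\epsilon)n$, then at least $\epsilon n/d$ files are not stored, so $\EE[R]=\Omega(D)$. This contradicts (B3) when $\gamma<1/(\beta-1)$. It contradicts (B2) when $\beta<2$, since
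\begin{equation}\label{eq:DT}
D\big/m^{(2-\gamma\beta)/\beta}=\Theta\big(m^{(2-\beta)(\gamma-1/\beta)}\big)\to\infty.
\end{equation}
In these two regimes, the calculation in \cite{het} charges one slot, rather than $d$, for each unpopular file.
\end{remark}

\begin{remark}
Neither repair can be omitted. For the first, let $L=\oo(m)$, let $k_c=1$ for $c>L$, and let $M\ge(d+1)n+2m$. All files are selected, and File 1 would fill the small caches. Each fixed File $i\ge2$ would lie on at most $L$ caches while receiving $\Theta(m)$ requests with high probability. The expected rate would be unbounded.

For the second, suppose that $a$ has a limit below $1$, as $4p_1$ does when $\zeta(\beta)>4$. For a small constant $\sigma>0$, each file with $n_1<i\le(1+\sigma)n_1$ receives more than $w_i$ requests with high probability. Then $\EE[R]\ge m^{1/\beta-\oo(1)}$. This contradicts (B1), because $1/\beta>2-\beta$.
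\end{remark}

\subsection{Lower Bounds}
We next show that (B2) and (B3) cannot be rescued in general by a different uncoded policy. Part (a) below is from \cite[Theorem~3]{het} and is included for completeness. Part (b) accounts for requests that collide at the only cache holding their files.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, every uncoded policy satisfies the following.
\begin{enumerate}
\item[(a)] If $M\le(1-\epsilon)n$, then $\EE[R]=\Omega(mM^{1-\beta})$.
\item[(b)] Let $U$ be a set of $u=\Omega(D)$ caches, and let $M_0$ be the total memory outside $U$. If $1\le j\le n$ and $M+M_0\le n+(1-\epsilon)j$, then
\[
\EE[R]=\Omega\big(j\min\{\lambda_n,\ \lambda_j^2(1+j/u)\}\big).
\]
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:main}(a) and~\ref{thm:lower}(a) together confirm the tolerance to heterogeneity found in \cite{het}, in the following ranges.

\begin{corollary}
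For every storage profile satisfying Assumption~\ref{ass}, the optimal expected rate of uncoded policies is $\Theta(mM^{1-\beta})$ if $M\le(1-\epsilon)n$ and $M=\OO(m^{1/(\beta-1)})$. It is $\OO(1)$ if $M=\Omega(m^{1/(\beta-1)})$.
\end{corollary}

Theorem~\ref{thm:lower}(b) supplies the counterexamples.

\begin{corollary}\label{cor:false}
Under Assumption~\ref{ass}, every uncoded policy satisfies the following.
\begin{enumerate}
\item[(a)] If $M=n$ and $\beta<3/2$, then $\EE[R]=\omega(m^{(2-\mu\beta)/\beta})$.
\item[(b)] If $M\le(2-\epsilon)n$, then $\EE[R]=\Omega(D^2/m)$. This is unbounded when $2\gamma(\beta-1)<1$.
\item[(c)] If $M\le(2-\epsilon)n$, $\gamma>1$, and $k_c=1$ for all $c>L$, then $\EE[R]=\Omega(D^2/L)$.
\end{enumerate}
\end{corollary}

\subsection{Memory Comparable to the Catalog Size}
Our last result gives corrected forms of (B3) and (B2). Only $\beta<2$ needs attention, since Theorem~\ref{thm:main} gives all the stated bounds for $\beta\ge2$.

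\begin{theorem}\label{thm:near}
Let Assumption~\ref{ass} hold with $\beta<2$. With suitable numbers of copies, round-robin placement and MLP delivery achieve the following.
\begin{enumerate}
\item[(a)] If $M\ge(r+\epsilon)n$ for a fixed integer $r\ge1$, then
\[
\EE[R]=\OO\big(1+D(D/L)^r\big).
\]
\item[(b)] If $M=n$, $\beta\ge3/2$ and $L=\Omega(n^{\beta(2-\beta)})$, then
\[
\EE[R]=\OO\big(m^{(2-\mu\beta)/\beta}\big).
\]
\end{enumerate}
\end{theorem}

In particular, (B3) is attainable when $L=\Omega(D^2)$, and this condition is necessary for the systems of Corollary~\ref{cor:false}(c). The condition $\beta\ge3/2$ in part (b) is necessary by Corollary~\ref{cor:false}(a). We do not claim that part (a) is optimal for $r\ge2$, or that the condition on $L$ in part (b) is the weakest possible.

\subsubsection*{Example}
Take $\beta=6/5$, $n=m^2$ and $M=3n/2$, so that $D=\Theta(m^{3/5})$. With equal caches, the optimal uncoded rate is $\Theta(m^{1/5})$. With $L=m^{9/10}$ equal large caches and one slot in each other cache, it is $\Theta(m^{3/10})$. Both systems fall under (B3), which would give $\OO(1)$. Since the two orders differ, \cite[Corollary~3]{het} also needs a restriction on the memory.

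\section{Proofs}\label{sec:proofs}

Throughout, $m$ is sufficiently large. We use the Chernoff bound in the following form. If $X$ is binomial with mean $\theta w$ and $0<\theta\le1$, then Markov's inequality applied to $\theta^{-X}$ gives
\begin{equation}\label{eq:chernoff}
\PP(X\ge w)\le(\theta e^{1-\theta})^w.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

File $i$ is a \emph{head} file if $i\le n_2$, and a \emph{tail} file otherwise. Note that $n_2\log^2m=\oo(m)$ and that tail files have $\lambda_i\le m^{-\delta}$. Put
\[
\tau_i=\frac{m\max\{i,m\}^{1-\beta}}{L}\le\frac{m^{2-\beta}}{L}=\OO(m^{-\delta}).
\]
Given constants $\eta>0$ and $d\ge1$, call a round-robin placement \emph{regular} if each tail file has at most $d$ copies, and the numbers of copies of the stored head files satisfy
\begin{equation}\label{eq:regular}
\begin{gathered}
w_i\ge\max\{(1+\eta)\lambda_i,\ \log^2m\},\\
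\textstyle\sum_{\text{head}}w_i\le(1-\eta)m.
\end{gathered}
\end{equation}
We first prove two lemmas about such placements.

\begin{lemma}\label{lem:load}
In a regular placement, every copy placed after the first pass has file index at least $\eta m/d$. If a cache stores File $i$, then the less popular files on that cache have total demand $\OO(\tau_i)$.
\end{lemma}

\begin{IEEEproof}
A complete first pass places at least $\eta m$ tail copies. These belong to at least $\eta m/d$ different files, which gives the first claim.

Let $f_q$ be the demand of the file in position $q$ of the list, so that $f_q$ is non-increasing. Let $q_1<q_2<\cdots$ be the positions of the less popular copies on the given cache, if there are any. They come after the first pass. Hence all files from position $q_1$ on have index at least $y=\max\{i,\lceil\eta m/d\rceil\}$, and are tail files.

Every complete pass visits the $L$ largest caches, so $q_{\ell+1}-q_\ell\ge L$. Therefore $Lf_{q_{\ell+1}}\le\sum_{q_\ell<q\le q_{\ell+1}}f_q$. Summing over $\ell$, and using \eqref{eq:zipf} and $L\le m=\OO(y)$, we get
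\[
\sum_\ell f_{q_\ell}\le\lambda_y+\frac dL\sum_{j\ge y}\lambda_j
=\OO\Big(\frac{y\lambda_y}{L}\Big)=\OO(\tau_i),
\]
as required.
\end{IEEEproof}

\begin{lemma}\label{lem:send}
In a regular placement, suppose that the $w_i$ copies of a stored File $i$ lie on distinct caches. Under MLP, the server sends File $i$ with probability at most $e^{-\Omega(\log^2m)}$ if it is a head file, and $\OO(\lambda_i(\lambda_i+\tau_i)^{w_i})$ if it is a tail file.
\end{lemma}

\begin{IEEEproof}
Let $X$ count the requests that are for File $i$ or for a less popular file sharing a cache with it. Then $X$ is binomial, and by Lemma~\ref{lem:load} its mean is $\theta w_i$ with
\[
\theta\le\lambda_i/w_i+\OO(\tau_i).
\]
When MLP reaches File $i$, each busy cache holding it is serving a request for one of these less popular files. So if $X\le w_i$, enough idle caches remain.

Consequently, File $i$ is sent only if some request is for File $i$ and at least $w_i$ other requests are counted by $X$. A union bound over the former request, independence, and \eqref{eq:chernoff} give
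\[
\PP(i\text{ is sent})\le\lambda_i\,\PP(X\ge w_i)\le\lambda_i(\theta e^{1-\theta})^{w_i},
\]
provided that $\theta\le1$. For a head file, $\theta\le1/(1+\eta)+\oo(1)$, so $\theta e^{1-\theta}$ is bounded away from $1$, while $w_i\ge\log^2m$ and $\lambda_i\le m$. For a tail file, $\theta=\OO(\lambda_i+\tau_i)=\oo(1)$ and $w_i\le d$. Both bounds follow.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
File 1 adds at most $1$ to the rate and is matched last. If it is placed, it takes exactly the first pass, and Repair 1 ensures that every cache has another slot. Deleting that pass leaves positive capacities whose largest $L$ are equal. We may thus ignore File 1 when analyzing the other stored files.

Their placement is regular. The first condition in \eqref{eq:regular} follows from Repair 2, since $\lambda_i\ge\log^2m$ exactly when $i\le n_1$. The second holds because
\[
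\sum_{1<i\le n_2}w_i\le\Big(1+\frac{p_1}2\Big)(1-p_1)\widetilde m+\oo(m)\le\rho m+\oo(m).
\]

By Lemma~\ref{lem:load} and $\delta d\ge1+\delta$, the files whose copies lie on distinct caches contribute $\oo(1)+\OO(m\cdot m^{-\delta d})=\oo(1)$ to $\EE[R]$. A file can have two copies on one cache only if it extends past the first pass and $L<d$. By Lemma~\ref{lem:load} and \eqref{eq:zipf}, such files have total demand $\OO(m^{2-\beta})=\OO(Lm^{-\delta})=\oo(1)$.

Each unselected File $i$ contributes $v_i$. The knapsack optimum is at least the value of any set $F$ of weight at most $M$, and discarding its fractional coordinate loses at most $1$. For every such $F$, we therefore have
\begin{equation}\label{eq:compare}
\EE[R]\le2+\oo(1)+\sum_{i\notin F}v_i.
\end{equation}

\textbf{Part (a).} Take $F=\{2,\dots,\min\{n,\lfloor\eta M/d\rfloor\}\}$. Its weight is at most $(1-\eta)m+\eta M\le M$. By \eqref{eq:zipf}, the sum in \eqref{eq:compare} is at most $1+\OO(mM^{1-\beta})$.

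\textbf{Part (b).} Take $F=\{t+1,\dots,n\}$. Its weight is at most $dn+\OO(mt^{1-\beta})+\oo(m)$. Since $m=\OO(n)$, this is at most $M$ for a large constant $t$. The sum in \eqref{eq:compare} is at most $t$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:false}}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Part (a).} Let $N=\lfloor M/(1-\epsilon)\rfloor\le n$. Of the first $N$ files, at least $N-M=\Omega(M)$ units are stored nowhere. Each missing bit is needed with probability at least $v_N=\Omega(mM^{-\beta})$.

\textbf{Part (b).} First consider any placement of whole files, with $M'$ copies in all and $M_0'$ copies outside $U$. We impose no capacity constraints for now. Let $z$ be the number of unstored files. Call a file \emph{single} if its index is at most $j$ and it has exactly one copy, which lies in $U$. Let $s$ be the number of single files.

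Count each copy outside $U$ twice. Every stored file is then counted at least once, and every stored, non-single file among the first $j$ at least twice. Hence
\begin{equation}\label{eq:count}
M'+M_0'\ge(n-z)+(j-z-s).
\end{equation}

Put $g=\lceil\epsilon j/(2u)\rceil=\Theta(1+j/u)$. On each cache of $U$, divide the single files into groups of size $g$. At most $u(g-1)\le\epsilon j/2$ files are left over in total. If a group receives two requests, the server must send one of its files. Requiring one request from each half of the batch shows that this has probability $\Omega(\min\{1,g^2\lambda_j^2\})$.

Now $1/g=\Omega(\min\{1,u/n\})=\Omega(\lambda_n)$ and $v_n=\Omega(\lambda_n)$. Thus there is $\kappa=\Theta(\min\{\lambda_n,g\lambda_j^2\})$, independent of the placement, such that each group contributes at least $g\kappa$ to $\EE[R]$, and each unstored file at least $2\kappa$. With \eqref{eq:count},
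\begin{align}
\EE[R]&\ge\kappa(2z+s-\epsilon j/2)\nonumber\\
&\ge\kappa(n+j-M'-M_0'-\epsilon j/2).\label{eq:linear}
\end{align}

For a policy that splits files, we argue bit by bit, as does the converse in \cite{mk}. Restricting all files to one bit position gives a whole-file policy in which each cache serves at most one request, so \eqref{eq:linear} applies. Average this linear inequality over the bit positions, and over any randomness in the placement. The averages of $M'$ and $M_0'$ are at most $M$ and $M_0$. We obtain $\EE[R]\ge\kappa\epsilon j/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:false}]
Since $D=\OO(m^{2-\beta})$, Theorem~\ref{thm:lower}(b) permits both $u=m$ and $u=L$.

For (a), let $U$ contain all caches and take $j=\lceil m^{1/(2\beta)}n^{1/2}\rceil\le n$. Then $\lambda_j^2=\Theta(\lambda_n)$ and $\mu=\gamma$, so
\[
\EE[R]=\Omega(j\lambda_n)=\Omega\big(m^{(2-\mu\beta)/\beta}\,\lambda_n^{1-3/(2\beta)}\big).
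\]
The last factor tends to infinity, as $\lambda_n\to0$ and $\beta<3/2$.

For (b) and (c), take $j=n$, which gives $\EE[R]=\Omega(\min\{D,D^2/u\})=\Omega(D^2/u)$. In (b), $U$ contains all caches. In (c), it contains the largest $L$. Then $M_0\le m=\oo(n)$, and the theorem applies with $\epsilon/2$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:near}}

\begin{IEEEproof}
Lower $\delta$ so that $\delta<(\beta-1)^2$, and set $r=1$ in part (b). Fix an integer $d\ge\max\{r,(1+\gamma)/\delta\}$ and $\eta>0$ with $(1+\eta)\rho<1-\eta$. For integers $t,J,N$ with $0\le t\le n_2\le J\le N\le n$, store Files $t+1,\dots,N$, with
\[
w_i=\begin{cases}
\lceil(1+\eta)\lambda_i+\log^2m\rceil, & t<i\le n_2,\\
d, & n_2<i\le J,\\
r, & J<i\le N.
\end{cases}
\]
The memory needed is at most
\begin{equation}\label{eq:memory}
rN+dJ+\OO\big(m(t+1)^{1-\beta}+n_2\log^2m\big).
\end{equation}
If the copies fit, the placement is regular. Since $L\to\infty$, the copies of each file lie on distinct caches. By Lemma~\ref{lem:send} and \eqref{eq:zipf},
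\begin{equation}\label{eq:rate}
\EE[R]\le t+\sum_{i>N}\lambda_i+\OO\big(m^{-\gamma}+J\lambda_J(\lambda_J+\tau_J)^r\big).
\end{equation}

\textbf{Part (a).} Take $N=n$, $J=\lfloor\epsilon n/(2d)\rfloor$, and a constant $t$ large enough that \eqref{eq:memory} is at most $M$. Then $J\lambda_J=\OO(D)$, and $\lambda_J+\tau_J=\OO(D/L)$ because $L=\OO(n)$. The claim follows from \eqref{eq:rate}.

\textbf{Part (b).} Let $T=(m\lambda_n)^{1/\beta}=\Theta(m^{(2-\gamma\beta)/\beta})$, which is the desired order. Take $t=\lfloor T\rfloor\le n_2$ and $J=\lceil T/\lambda_n\rceil$. By \eqref{eq:DT}, $J=\oo(n)$. Moreover,
\[
J=\Theta\big(m^{2/\beta-1+\gamma(\beta-1)}\big)=\Omega\big(m^{(1+(\beta-1)^2)/\beta}\big),
\]
so $n_2\log^2m=\oo(J)$. Also $m(t+1)^{1-\beta}\le mT^{1-\beta}=T/\lambda_n\le J$. Hence \eqref{eq:memory} allows $N=n-\OO(J)$, and then $\sum_{i>N}\lambda_i=\OO(J\lambda_n)=\OO(T)$.

Finally, $m^{-\gamma}=\OO(T)$, $\lambda_J=\Theta(\lambda_n^{\beta-1})$ and $\tau_J\le m^{2-\beta}/L$. Using $m/\lambda_n=\Theta(n^\beta)$, we find
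\[
J\lambda_J(\lambda_J+\tau_J)=\OO\Big(T\lambda_n^{2\beta-3}+\frac{Tn^{\beta(2-\beta)}}{L}\Big).
\]
This is $\OO(T)$ under the hypotheses of part (b), so \eqref{eq:rate} gives $\EE[R]=\OO(T)$.
\end{IEEEproof}

\end{document}
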